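# The joint eigenvalue distribution of the Grassmannian ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find the asymptotic joint eigenvalue density of the reduced state of a uniformly random $n$-dimensional subspace of $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$. We let $d_A\to\infty$ and assume that $d_B\min(n,d_Ad_B-n)\ge(1+\kappa)d_A$ for a fixed $\kappa>0$. The dimension $d_B\ge2$ may be fixed or grow at any rate. Up to an error that vanishes in $L^1$, the density is that of a fixed-trace Jacobi unitary ensemble, multiplied by an explicit Gaussian function of Chebyshev linear statistics. The two ensembles are mutually contiguous, and they merge in total variation if and only if $d_B\to\infty$. Under the same assumption, we deduce sine-process statistics in the bulk, Tracy–Widom laws at both edges, and a central limit theorem for the entanglement entropy.

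## 1 Introduction

The reduced state of a random pure state is a Wishart–Laguerre matrix of fixed trace. Its explicit eigenvalue density underlies Page's formula [2] and much of the theory of typical entanglement. Gadhave et al. [1] replace the pure state by a uniformly random $n$-dimensional subspace of $\mathcal H_A\otimes\mathcal H_B$, with orthogonal projection $P$, and call the law of
$$\rho=\frac1n\operatorname{Tr}_B P$$
the Grassmannian ensemble $\operatorname{GrE}(n,d_A;d_B)$. They compute its moments. For fixed $n$ and proportional $d_A,d_B$, they obtain a Marchenko–Pastur limit and the average entropy up to $o(1)$. They also observe that no substitute for the Laguerre description is apparent.

Finding this eigenvalue distribution is a case of the randomized quantum marginal problem. An exact algorithm [3], oscillatory integral formulas [4], moment formulas [5] and low-dimensional densities [6] are available. For fixed $d_B$, the limiting empirical measure follows from [7]. To our knowledge, the behaviour of the joint density in large dimension has not been determined.

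In this work, we show that the Jacobi ensemble takes the place of the Laguerre ensemble. Put $m=d_Ad_B$, let $d_A\to\infty$, and assume throughout that
$$d_B\min(n,m-n)\ge(1+\kappa)d_A \tag{1}$$
for a fixed $\kappa>0$. Let $x_i$ be the eigenvalues of $(n/d_B)\rho$. Our main result, Theorem 10, says that their density on the hyperplane $\sum x_i=n/d_B$ is approximated in $L^1$ by truncations of
$$\text{const}\cdot\prod_{i<j}(x_i-x_j)^2\prod_i x_i^{nd_B-d_A}(1-x_i)^{(m-n)d_B-d_A}\,\exp\Big(-\frac12\sum_{j\ge2}\frac{q^{j-1}}{1-q^{j-1}}Z_j^2\Big).$$
Here $q=-1/(d_B^2-1)$, and the $Z_j$ are normalized Chebyshev statistics. In particular, an event concerning the spectrum has probability tending to one for the Grassmannian ensemble exactly when it does for the fixed-trace Jacobi ensemble. This holds even when a single qubit is traced out.

If the left side of (1) is smaller than $d_A$, then some $x_i$ equals $0$ or $1$ and no such density exists. We do not treat that case, nor the transition to it.

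The closest earlier results concern other models. Kargin [8] related the sum of two random projections exactly to the Jacobi ensemble. Figalli and Guionnet [9] compared joint eigenvalue laws of weakly coupled multi-matrix models with Gaussian ones through approximate transport maps. Guionnet, Huang and Wang [10] proved bulk universality for noncomposite polynomials in Wigner matrices, using the characterization in [11]. Our comparison needs no small coupling, and it concerns the whole spectrum at once.

The proof starts from an exact integration by parts formula, which differs from that of the Jacobi ensemble by terms involving eigenvectors. We bound these terms by a two-resolvent bootstrap modelled on the proof of eigenstate thermalization in [12]. The main step is to compute their expectations conditional on the entire spectrum. We do this by rotating nearby eigenvectors into each other without moving any eigenvalue, a static analogue of the eigenvector flow of [13]. Finally, we pass to total variation with a logarithmic loss, following the Stein kernel method of [14].

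This article is arranged in three further sections. Section 2 introduces the two ensembles and the integration by parts formula. Section 3 treats the eigenvectors. Section 4 contains the main theorem and its consequences.

## 2 Grassmannian and Jacobi ensembles

Write $d=d_A$, $k=d_B$, $r=k^2$ and $t=n/m$. Condition (1) reads $r\min(t,1-t)\ge1+\kappa$, and it forces $k\ge2$. Let $\tau$ be the normalized trace, let $\mathcal E=k^{-1}\operatorname{Tr}_B$, and identify $A\in M_d$ with $A\otimes I$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Set
$$x_0=t+\frac{1-2t}r,\quad s=\frac{\sqrt{t(1-t)(r-1)}}r,\quad a=\frac{1-t}{rs},\quad b=\frac t{rs},\quad q=-ab=-\frac1{r-1}.$$
We study the matrices
$$X=\mathcal E(P),\qquad Y=(X-x_0)/s.$$
The variables $x$ and $y$ are always related by $x=x_0+sy$. The matrix $Y$ lies in the affine space $\mathbb V$ of Hermitian matrices with $\tau(Y)=\bar y:=b-a$.

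**Definition.** Let $\mathbb P$ be the law of $Y$. Define $V$ by $e^{-dV(y)}=x^{nk-d}(1-x)^{(m-n)k-d}$ for $0<x<1$, and $V=+\infty$ otherwise. The *fixed-trace Jacobi ensemble* $\mathbb Q$ is the probability measure on $\mathbb V$ with density proportional to $e^{-d\operatorname{Tr}V(Y)}$.

Both laws are unitarily invariant, so comparing them amounts to comparing their eigenvalues.

Constants $c,C>0$ may depend on $\kappa$, but never on $n,d,k$. By (1), $a,b\le1-c$. Replacing $P$ by $P^\perp=1-P$, we assume in the proofs that $t\le1/2$. Then $rs^2\asymp x_0\asymp t$ and $1/(rs)=a+b\le2$. When taking limits, we pass to subsequences along which $a$ and $b$ converge.

Define
$$\gamma(y)=\frac{x(1-x)}{rs^2}=\Big(1-\frac1r\Big)(1+a^2+ay)(1+b^2-by),\qquad \mu(dy)=\frac{\sqrt{4-y^2}}{2\pi\gamma(y)}\mathbf 1_{[-2,2]}\,dy.$$
Write $z=\zeta+\zeta^{-1}$ with $|\zeta|<1$. Then $\mu$ is a probability measure of mean $\bar y$, with Cauchy transform $g_0(z)=\zeta/((1+a\zeta)(1-b\zeta))$. Direct calculation gives
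$$\gamma V'=\gamma'+y-\bar y,\qquad \gamma g_0^2-\gamma V'g_0+1-\frac1r=0,\qquad 2\gamma g_0=\gamma V'-\sqrt{z^2-4}. \tag{2}$$

Define polynomials by $\phi_j(2\cos\theta)=2\cos j\theta$ and $e_j=\phi_j'/j$, for $j\ge1$. The $e_j$ are orthonormal for the semicircle law $\gamma\mu$, and the Cauchy transform of $e_j\gamma\mu$ is $\zeta^j$. Put
$$N(f)=\operatorname{Tr}f(Y)-d\int f\,d\mu,\qquad Z_j=\frac{N(\phi_j)}{\sqrt j},\qquad v_j=1-q^{j-1},\qquad \beta_j=\frac1{v_j}-1\quad(j\ge2).$$

Fix $\Lambda=1.05$ and $\mathcal I=[-2-\varepsilon_0,2+\varepsilon_0]$. We take $\varepsilon_0$ so small that, on a fixed complex neighbourhood of $\mathcal I$, we have $|\gamma|\ge c$ and $|\phi_j|,|e_j|\le C\Lambda^j$. There $V'$ is bounded and analytic, and $V''\ge c$ at real points. Let $\Omega\subset\mathbb V$ be the set of matrices with spectrum in $\mathcal I$.

### 2.1 Concentration

Let $\sigma_\alpha$, $\alpha\in\mathbb Z_k^2$, be the Weyl unitaries on $\mathcal H_B$, with $\sigma_0=I$. They are $\tau$-orthonormal, $\sigma_\alpha\sigma_\beta$ is a unimodular multiple of $\sigma_{\alpha+\beta}$, and $\mathcal E(H)=\frac1r\sum_\alpha\sigma_\alpha H\sigma_\alpha^*$. Expand
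$$P=X+sT,\qquad T=\sum_{\alpha\ne0}T_\alpha\otimes\sigma_\alpha .$$
Then $T_\alpha^*$ is a unimodular multiple of $T_{-\alpha}$, and $P^2=P$ gives $\frac1r\sum T_\alpha T_\alpha^*=\gamma(Y)$. Invariance under $I\otimes\mathrm U(k)$ gives $\mathbb E[T_\alpha\mid Y]=0$.

A *bounded combination* is a linear combination whose coefficients have absolute sum at most $C$. Expanding $P$ and $P^\perp$ proves the following fact, which makes our estimates uniform in $k$.

(∗) For $R\in M_d$, the matrix $(rs^2)^{-1}\mathcal E(\sigma_\alpha^*P^\perp R\sigma_\beta P)$ is a bounded combination of products $M_1RM_2$, where each $M_i$ is $1$, $Y$ or some $T_{\alpha'}$. If $\alpha\ne\beta$, at least one $M_i$ is of the last kind.

We write $F\prec\Psi$ if $\|F\|_{L^p}\le C_{p,\varepsilon}d^\varepsilon\Psi$ for all $p$ and $\varepsilon>0$, uniformly in all parameters. This relation is preserved by products, bounded combinations, conditional expectations and maxima of polynomially many variables. A net argument extends it to suprema over our spectral parameters.

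An event is *overwhelming* if its complement has probability $O(d^{-D})$ for every $D$. The variables that we estimate have polynomially bounded moments, so such complements can be ignored.

**Lemma 1.** *The variables $\|X\|/t$, $\|Y\|$ and $\|T_\alpha\|$ are bounded by $C$ in $L^d$. If $F$ is a function of $(Y,T_\alpha)$ with Euclidean gradient $\nabla F$, then for $p\ge2$,*
$$\|F-\mathbb EF\|_{L^p}\le C\sqrt{p/d}\;\big\|\,\|\nabla F\|_2\sqrt{\|X\|/t}\,\big\|_{L^p}. \tag{3}$$

*Proof.* The logarithmic Sobolev inequality on $\mathrm U(m)$ bounds $\|F-\mathbb EF\|_{L^p}$ by $C\sqrt{p/m}$ times the $L^p$ norm of the Riemannian gradient [15, 16]. The gradients of $\operatorname{Tr}AT_\alpha$ and $\operatorname{Tr}AY$ have norm at most
$$(ks)^{-1}\|[A\sigma_\alpha^*,P]\|_2\le2(ks)^{-1}\sqrt{k\|X\|}\,\|A\|_2 .$$
This proves (3).

We have $X=MM^*$, where $\sqrt k\,M$ is a Haar isometry $\mathbb C^n\to\mathbb C^m$ reshaped into a $d\times nk$ matrix. For unit vectors $u,v$ we get $\|u^*Mv\|_{L^p}\le C\sqrt{p/(rd)}$. Taking $p=d+nk\ge2d$ and a net of $C^p$ pairs $(u,v)$ bounds $\|M\|$ by $C\sqrt t$ in $L^p$. The same argument, using (3) with $p=d$, bounds $\|Y\|$ and $\|T_\alpha\|$. ∎

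In particular, $\|Y\|\le C_0$ is overwhelming for some constant $C_0$.

### 2.2 Integration by parts

For $H\in M_m$, let $\partial_H$ be the complex vector field on the Grassmannian with $\partial_HP=[H,P]$. It is divergence free when $H$ is constant. Hence, if $Q$ depends on $P$, the divergence of $\partial_Q$ is $\sum_{u,v}\partial_{E_{uv}}Q_{uv}$. A term $R_1(\partial_HP)R_2$ in $\partial_HQ$ contributes
$$m^2\big[\tau(R_1)\tau(PR_2)-\tau(R_1P)\tau(R_2)\big] \tag{4}$$
to this divergence.

For $A\in M_d$, let $\theta_A$ be the field with $\theta_AP=(P^\perp AP+PAP^\perp)/(2rs)$, which corresponds to $Q=[A,P]/(2rs)$. Then
$$\theta_AY=\Gamma A:=\frac{\frac12(XA+AX)-XAX}{rs^2}-\frac1r\sum_\alpha T_\alpha AT_\alpha^*,\qquad \operatorname{div}\theta_A=-d\operatorname{Tr}A(Y-\bar y). \tag{5}$$
For Hermitian $A$ we have $\operatorname{Tr}A\Gamma A=\|P^\perp AP\|_2^2/(krs^2)$. Thus $\Gamma I=0$ and $0\le\Gamma\le C\|X\|/t$.

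**Proposition 2.** *With overwhelming probability, $\Gamma\ge c$ on traceless Hermitian matrices. For large $d$, the law $\mathbb P$ is absolutely continuous with respect to $\mathbb Q$.*

*Proof.* Fix a projection $E\in M_d$ of rank $j\le d/2$. Put $F=E\otimes I$, $J=jk$, $l=\operatorname{Tr}FP$ and $\Psi=\|P^\perp FP\|_2^2$. For the Laplacian and gradient of $\mathrm U(m)$, one computes
$$\tfrac12\Delta\Psi=f-2m\Psi,\qquad \tfrac12|\nabla\Psi|^2=\|P^\perp FP(1-2PFP)\|_2^2\le\Psi,$$
where $f=l(m-n-J+l)+(J-l)(n-l)$.

With $p=l/J$ and $p'=(n-l)/(m-J)$, we have $f=J(m-J)[p(1-p')+p'(1-p)]$. The number $t$ lies between $p$ and $p'$. Checking the corners of $[0,t]\times[t,1]$ gives $f\ge f_0:=rt\,j(d-j)$.

The identity $\mathbb E\Delta e^{-\lambda\Psi}=0$ now yields $(2m+\lambda)\mathbb E[\Psi e^{-\lambda\Psi}]\ge f_0\mathbb Ee^{-\lambda\Psi}$. Hence $\mathbb Ee^{-\lambda\Psi}\le(1+\lambda/2m)^{-f_0}$. Markov's inequality with $\lambda=2m/\varepsilon^2$ gives, for small $\varepsilon$,
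$$\Pr\big(\operatorname{Tr}E\Gamma E\le\varepsilon^2j/4\big)\le(e\varepsilon^2)^{(1+\kappa)j(d-j)}.$$

The projections of rank $j$ have a $c\varepsilon$-net in operator norm of size $(C/\varepsilon)^{2j(d-j)}$ [17]. Fix $\varepsilon$ small and take a union bound. Since $\Gamma\le C$ is overwhelming, so is the event that $\operatorname{Tr}E\Gamma E\ge c\operatorname{rank}E$ for all projections of rank at most $d/2$.

As in [18], this implies a gap. On matrices that are diagonal in any given orthonormal basis, $\operatorname{Tr}A\Gamma A$ is the Dirichlet form of a weighted graph with degrees at most $C$. Its cuts have weights $\operatorname{Tr}E\Gamma E$, so Cheeger's inequality applies.

Finally, the determinant of $\Gamma$ on traceless matrices is a real-analytic function of $P$ that is not identically zero. So $P\mapsto Y\in\mathbb V$ is a submersion almost everywhere. ∎

Let $y_i$ and $u_i$ be the eigenvalues and eigenvectors of $Y$. Write $\Pi_i=u_iu_i^*$ and $R^{ij}=u_i^*Ru_j$. Define the real symmetric matrices
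$$W_{ij}=\frac1r\sum_\alpha|T_\alpha^{ij}|^2,\qquad \Theta_{ij}=\frac1r\sum_\alpha T_\alpha^{ii}\,\overline{T_\alpha^{jj}}.$$

By a *spectral field* we mean a smooth, conjugation-equivariant map $A$ from Hermitian matrices to themselves. It has the form $A=\sum A_i(y)\Pi_i$. Its derivative $\nabla A$ acts on diagonal matrices by $(\partial_jA_i)$, and it multiplies $u_iu_j^*$ by $(A_i-A_j)/(y_i-y_j)$. Put
$$\mathcal DA=\operatorname{div}A-d\operatorname{Tr}V'(Y)A=\sum_i\partial_iA_i+\sum_{i\ne j}\frac{A_i-A_j}{y_i-y_j}-d\sum_iV'(y_i)A_i .$$

**Proposition 3.** *For every spectral field $A$,*
$$\mathbb E\,\mathcal D(\gamma A)=\mathbb E\Big[\sum_{i,j}W_{ij}\partial_jA_i+\sum_{i\ne j}\Theta_{ij}\frac{A_i-A_j}{y_i-y_j}\Big]. \tag{6}$$

*Proof.* By (5), the trace of the operator $\nabla A\circ\Gamma$ has the same mean as $d\operatorname{Tr}A(Y-\bar y)$. The relevant entries of $\Gamma$ are
$$\langle\Pi_i,\Gamma\Pi_j\rangle=\gamma(y_i)\delta_{ij}-W_{ij},\qquad \langle u_iu_j^*,\Gamma u_iu_j^*\rangle=\gamma(y_i)-\tfrac12(y_i-y_j)\gamma'(y_i)-\Theta_{ij}.$$
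Both are symmetric in $i,j$. Substituting them and using the first identity in (2) gives (6). ∎

## 3 The limiting behaviour of eigenvectors

In this section, we estimate the matrices $W$ and $\Theta$ that appear in (6).

### 3.1 Loop equations

Let $G=(z-Y)^{-1}$, where $\operatorname{Re}z$ is bounded and $\eta=|\operatorname{Im}z|\le\eta_0$ for a large constant $\eta_0$. Subscripts $1,2$ refer to two such points with the same $\eta$, in either half-plane. Set
$$g=\tau(G),\qquad h_\alpha=\tau(GT_\alpha),\qquad \bar h^2=\frac1r\sum|h_\alpha|^2,\qquad u=\frac1r\tau(G_1TG_2T)=\frac1d\sum_{i,j}\frac{W_{ij}}{(z_1-y_i)(z_2-y_j)}.$$
Also set $\mathsf a=\tau(GP^\perp)/(rs)$ and $\mathsf b=\tau(GP)/(rs)$. Since $\tau(GP)=(x_0+sz)g-s$, the quantities $\mathsf a$, $\mathsf b$ and $r\mathsf a_1\mathsf b_2$ are polynomials in the values of $g$ with bounded coefficients.

For $R=R(P)$, let $v_R=\partial_{RP}/(rs)$, so that $v_RP=P^\perp RP/(rs)$. Let $D_1$, $D_{2,\beta}$ and $D_3$ be $d^{-2}\operatorname{div}v_R$ for $R=G$, $G\sigma_\beta^*$ and $G_1TG_2/r$ respectively, where $\beta\neq0$. We apply (4) with
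$$\partial Y=\frac1{rs}\sum_\alpha\sigma_\alpha(\partial P)\sigma_\alpha^*,\qquad \partial T=\frac1s\partial P-\partial Y.$$
This gives
$$\begin{aligned}
D_1&=\gamma g^2-\gamma V'g+1-\tfrac1r+\mathcal R_1,\\
D_{2,\beta}&=-(1-\mathsf a+\mathsf b)h_\beta+\mathcal R_2,\\
D_3&=(r-1)\mathsf a_1\mathsf b_2-(1-\mathsf a_1+\mathsf b_2)u+\mathcal R_3 .
\end{aligned}\tag{7}$$
The remainders come from the terms with $\alpha\ne0$. Up to phases in each summand, $\mathcal R_1=\frac1r\sum h_\alpha h_{-\alpha}$ and $\mathcal R_2=\frac1r\sum_{\alpha\ne\beta}h_\alpha h_{\beta-\alpha}$. Both are at most $\bar h^2$ in modulus. Using $YG=zG-1$, the remainder $\mathcal R_3$ is a bounded combination of products of some $h_\alpha(z_i)$ with one of
$$h_\beta(z_j),\qquad \tau(G_1G_2T_\beta),\qquad \tau(G_1T_\beta G_2T_{\beta'}).$$

When $g=g_0$, we have $\mathsf a=a\zeta/(1+a\zeta)$ and $\mathsf b=b\zeta/(1-b\zeta)$. In that case
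$$1-\mathsf a_1+\mathsf b_2=\frac{1-q\zeta_1\zeta_2}{(1+a\zeta_1)(1-b\zeta_2)}, \tag{8}$$
which has modulus at least $1/6$. The corresponding solution of the last equation in (7), with $D_3=\mathcal R_3=0$, is $u_0=\zeta_1\zeta_2/(1-q\zeta_1\zeta_2)$. This is the double Cauchy transform of $K\,d\mu\,d\mu$, where
$$K(y,y')=\gamma(y)\gamma(y')\sum_{j\ge1}q^{j-1}e_j(y)e_j(y').$$

By (2), $D_1-\mathcal R_1=\gamma\delta^2-\sqrt{z^2-4}\,\delta$ with $\delta=g-g_0$. We use the usual stability property of this quadratic. Suppose its modulus is at most a small $\varepsilon$ on a vertical segment descending from height $\eta_0$, and that $\delta=O(\eta_0^{-2})$ at the top. Then along the segment
$$|\delta|\le C\min(\sqrt\varepsilon,\varepsilon/\eta). \tag{9}$$
Indeed, $|z^2-4|$ decreases along the segment. While it exceeds $C\varepsilon$, continuity keeps $\delta$ on the small branch. After that, $z$ is near $\pm2$, where $|\gamma|\ge c$, and both branches are $O(\sqrt\varepsilon)$.

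**Lemma 4.** *For smooth $f$ supported in a fixed compact set, $|\mathbb EN(f)|\le C\|f\|_{C^7}/d$ and $\|N(f)\|_{L^p}\le C_p\|f\|_{C^7}$. For each $\varepsilon>0$, the event $\|Y\|\le2+\varepsilon$ is overwhelming. Moreover, $\operatorname{Tr}GT_\alpha\prec\eta^{-2}$.*

*Proof.* We argue as in [19]. By (3), $g-\mathbb Eg$ and $h_\alpha$ are $O(d^{-1}\eta^{-2})$ in each $L^p$. This proves the last claim.

Since $\mathbb ED_1=0$, applying (9) to $\mathbb Eg$ gives $|\mathbb Eg-g_0|\le Cd^{-2}\eta^{-5}$. This bound is trivial when $d^{-2}\eta^{-4}$ is not small. The Helffer–Sjöstrand formula then bounds $\mathbb EN(f)$, and (3) bounds the fluctuation.

Taking $f\ge0$ supported outside $[-2,2]$ shows that $\|Y\|\le2+\varepsilon/2$ with probability $1-O(1/d)$. Applying (3) to $\|Y\|$ completes the proof. ∎

**Proposition 5.** *For every $\delta_0>0$ and $\eta\ge d^{-1+\delta_0}$, we have $|g-g_0|+|u-u_0|\prec(d\eta)^{-1/4}$. Moreover, $|T_\alpha^{ij}|^2\prec1/d$.*

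*Proof.* Fix $\varepsilon$ much smaller than $\delta_0$. We write $\lessapprox$ for $\prec$ up to a factor $d^{C\varepsilon}$. We descend in $\eta$ by factors $d^{-\varepsilon}$, assuming that $|g|+|u|\le C$ is overwhelming at the preceding scales. This is trivial at scale one.

Taking imaginary parts shows that, for intervals $I,I'$ of length $\eta$,
$$\operatorname{Tr}\mathbf 1_I(Y)\lessapprox d\eta,\qquad \|\mathbf 1_I(Y)T_\alpha\mathbf 1_{I'}(Y)\|_2^2\lessapprox d\eta^2. \tag{10}$$
At first, the second bound is obtained only on average over $\alpha$. To get it for each $\alpha$, conjugate $P$ by $I\otimes U$, with $U$ an independent Haar unitary. The left side becomes a nonnegative quadratic form in $U\sigma_\alpha U^*$. Concentration on $\mathrm U(k)$ gives $\|\tau(MU\sigma_\alpha U^*)\|_{L^{2p}}^2\le Cp\,\tau(M^*M)/r$. Diagonalizing the form therefore bounds its $L^p$ norm in $U$ by $Cp$ times its average over $\alpha$.

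A *chain* of type $(\nu,L)$ is a trace $\tau(f_1T_{\alpha_1}\cdots f_LT_{\alpha_L})$. Each $f_i$ is a product of at least one resolvent and boundedly many factors $Y$, and there are $\nu$ resolvents in total. For $L=0$ we mean $\tau(f_1)$. Split each $f_i$ over intervals of length $\eta$. By (10) and the Cauchy–Schwarz inequality, the chain is
$$\lessapprox\eta^{1-\nu}\ \ (L=0),\qquad \lessapprox\eta^{3/2-\nu}\ \ (L=1),\qquad \lessapprox d^{L/2-1}\eta^{L-\nu}\ \ (L\ge2).$$
In particular, $g\lessapprox1$, $h_\alpha\lessapprox\eta^{1/2}$, $\tau(G_1G_2T_\alpha)\lessapprox\eta^{-1/2}$ and $\tau(G_1T_\alpha G_2T_\beta)\lessapprox1$.

By (∗), applying $v=v_R$ to any of these four quantities gives a bounded combination of chains. For our three choices of $R$, the terms of $vY$ contain at least $0,1,2$ factors $T_\alpha$ respectively. The terms of $vY$ and $vT_\alpha$ contain at most $2,2,3$ such factors. We obtain the following bounds.

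| $R$ | $vg$ | $vh_\alpha$ | $v\,\tau(G_1G_2T_\alpha)$ | $v\,\tau(G_1T_\alpha G_2T_\beta)$ |
|---|---|---|---|---|
| $G$ | $\eta^{-2}$ | $\eta^{-3/2}+d^{1/2}$ | | |
| $G\sigma_\beta^*$ | $\eta^{-3/2}$ | $\eta^{-1}+d^{1/2}$ | | |
| $G_1TG_2/r$ | $\eta^{-2}+d^{1/2}\eta^{-1}$ | $d^{1/2}\eta^{-1}+d$ | $d^{1/2}\eta^{-2}+d\eta^{-1}$ | $d\eta^{-1}+d^{3/2}$ |

In $D_{2,\beta}$, the function $g$ occurs only multiplied by $h_\beta$. Applying each field to its own divergence in (7), we therefore find
$$vD_1\lessapprox d/\eta,\qquad vD_{2,\beta}\lessapprox d,\qquad vD_3\lessapprox d/\eta+d^{3/2}.$$
The same bounds hold for $v\bar D$. Integration by parts gives
$$\mathbb E|D|^{2p}=-d^{-2}\,\mathbb E\,v(D^{p-1}\bar D^p)\le pd^{-2}\,\mathbb E\big[|D|^{2p-2}(|vD|+|v\bar D|)\big].$$
By Hölder's inequality,
$$D_1\lessapprox(d\eta)^{-1/2},\qquad D_{2,\beta}\lessapprox d^{-1/2},\qquad D_3\lessapprox(d\eta)^{-1/4}.$$

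At height $\eta_0$, both $g-g_0$ and $\bar h$ are small. While they remain small, (7) and (8) give $\bar h^2\le\frac Cr\sum|D_{2,\beta}|^2$, and then (9) applies. By continuity in $\eta$, we obtain $g-g_0\lessapprox(d\eta)^{-1/4}$ and $h_\beta\lessapprox d^{-1/2}$. It follows that $\mathcal R_3\lessapprox(d\eta)^{-1/2}$, and so $u-u_0\lessapprox(d\eta)^{-1/4}$.

This closes the induction, and $\varepsilon$ was arbitrary. The last claim follows from (10) with $\eta=d^{-1+\delta_0}$. ∎

### 3.2 Conditioning on the spectrum

For fixed $d_B$, one expects $W_{ij}$ to fluctuate on the scale of its mean. However, (6) only involves its conditional expectation given the spectrum $y$, and this can be computed.

**Proposition 6.** *We have*
$$\mathbb E\,\mathbf 1_\Omega\sum_{i,j}\Big(\mathbb E[W_{ij}\mid y]-\frac1dK(y_i,y_j)\Big)^2\le Cd^{-c}.$$

*Proof.* We first lift constant directions in $\mathbb V$ to the Grassmannian. By Proposition 2, there is a smooth cutoff $\chi(P)\in[0,1]$, supported where $\Gamma\ge c$ on traceless matrices, that is locally equal to one on an overwhelming event. Taking for $\chi$ a smooth function of the trace of a smooth function of $\Gamma$ makes its derivatives polynomially bounded.

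For traceless $A$ put $\xi_A=\theta_{\Gamma^{-1}A}$, so that $\xi_AY=A$. Put $\xi_I=0$ and $\xi_{ij}=\xi_{u_iu_j^*}$. Let $e$ run over an orthonormal basis of the traceless Hermitian matrices. By (5), for constant $A$,
$$\operatorname{div}(\chi\xi_A)=\operatorname{Tr}\Sigma A,\qquad \Sigma=\sum_e\theta_e(\chi\Gamma^{-1})e-d\chi\Gamma^{-1}(Y-\bar y).$$
We claim that
$$\|\Sigma\|_2\prec d^{3/2},\qquad \sum_e\|\xi_e\Sigma\|_2^2\prec d^4. \tag{11}$$

Consider a multilinear form $\operatorname{Tr}(A_1R_1\cdots A_pR_p)$ with $\|R_i\|\le1$, viewed as an operator from some of its arguments to the others. Up to permuting indices, it is the tensor product of the $R_i$. Its norm is thus at most $d^{l/2}$, where $l$ counts the $R_i$ whose two neighbouring arguments are on the same side. For three arguments split as one and two, $l=1$. For four arguments split evenly, $l\le2$.

By (∗), this applies to $\langle A,(\theta_e\Gamma)B\rangle$ and $\langle A,(\theta_{e'}\theta_e\Gamma)B\rangle$, which have norms $\prec d^{1/2}$ and $\prec d$ for such splittings. Where $\chi$ is locally one, the first term of $\Sigma$ is $-\Gamma^{-1}\sum_e(\theta_e\Gamma)\Gamma^{-1}e$, and $\sum\|\Gamma^{-1}e\|_2^2\le Cd^2$. This proves the first bound in (11). Differentiating any factor in $\Sigma$ and summing squares over the new direction costs a further $d^{1/2}$, which proves the second.

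Now let $R=R(P)\in M_d$ be smooth where the spectrum is simple. For $i\ne j$, we claim that
$$\mathbb E\big[\chi(R^{ii}-R^{jj})\mid y\big]=(y_i-y_j)\,\mathbb E\big[R^{ij}\Sigma^{ji}+\chi(\xi_{ij}R)^{ij}\mid y\big]. \tag{12}$$
To see this, take $A=f(y)\Pi_iR\Pi_j$, where $f$ is smooth and compactly supported among simple spectra. The divergence of $\chi\xi_A$ is $\operatorname{Tr}\Sigma A+\chi\sum_{p,p'}(\xi_{pp'}A)^{pp'}$. The field $\xi_{ij}$ moves no eigenvalue, so $f$ is not differentiated. By first-order perturbation theory, the divergence equals
$$f\Big[R^{ij}\Sigma^{ji}+\chi\frac{R^{jj}-R^{ii}}{y_i-y_j}+\chi(\xi_{ij}R)^{ij}\Big].$$
Its mean is zero, which proves (12).

We will average (12) over $j$. Set
$$\eta=d^{-1/10},\qquad \pi_{ij}=\frac1d\frac\eta{(y_i-y_j)^2+\eta^2},\qquad \varrho_i=\sum_j\pi_{ij},\qquad \lambda_{ij}=(y_i-y_j)\pi_{ij}. \tag{13}$$
By Proposition 5 and Cauchy's estimate, with overwhelming probability $\varrho_i\le C$ and
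$$\Big|\sum_j(y_i-y_j)\pi_{ij}^2\Big|=\frac\eta{2d}\,|\operatorname{Im}g'(y_i+\mathrm i\eta)|\le\frac{C\sqrt\eta}d .$$
Also $|\lambda_{ij}|\le1/d$ and $\lambda_{ij}^2\le\eta\pi_{ij}/d$. Hence $\sum_j|\lambda_{ij}|\le C\sqrt\eta$ and $\sum_{i,j}\lambda_{ij}^4\le C\eta/d^2$.

Define a matrix $B$ by $B^{ji}=\lambda_{ij}\Sigma^{ji}$. Taking $R=\Sigma$ in (12), and using (11) and the Cauchy–Schwarz inequality, we get
$$\mathbb E\|B\|_2^2=\mathbb E\,\chi\Big[2\sum_i\Sigma^{ii}\sum_j(y_i-y_j)\pi_{ij}^2-\sum_{i,j}\lambda_{ij}^2(\xi_{ij}\Sigma)^{ij}\Big]\le d^{1+o(1)}\sqrt\eta .$$

Next let $w=\mathbb E[\chi W\mid y]$, so that $w_{ij}\prec1/d$. Take $R=T_\alpha\Pi_lT_\alpha^*$ in (12), and note that $\xi_{ij}\Pi_l=0$ for $l\notin\{i,j\}$. For $l\ne i$, we find
$$\sum_{j\ne l}\pi_{ij}(w_{il}-w_{jl})=\frac1r\sum_\alpha\mathbb E\Big[T_\alpha^{il}\sum_{j\ne l}(T_\alpha^*)^{lj}B^{ji}+\chi\sum_{j\ne l}\lambda_{ij}\big((\xi_{ij}T_\alpha)^{il}(T_\alpha^*)^{lj}+T_\alpha^{il}(\xi_{ij}T_\alpha^*)^{lj}\big)\,\Big|\,y\Big].$$

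Square this, sum over $i,l$, and use $T_\alpha^{il}\prec d^{-1/2}$. The first term contributes at most $d^{-1+o(1)}\mathbb E\|B\|_2^2$. The second contributes $d^{o(1)}\eta$, because $\|\xi_{ij}T_\alpha\|_2\prec1$ by (∗). The omitted terms, with $j=l$ or $l=i$, contribute $d^{o(1)}((d\eta)^{-2}+d^{-1})$. Writing $\varrho=\operatorname{diag}(\varrho_i)$, we conclude that $\mathbb E\|\varrho w-\pi w\|_2^2\le d^{o(1)}\sqrt\eta$. Since $w$ and $\pi$ are symmetric and $\|\pi\|\le C$,
$$\mathbb E\|\varrho w\varrho-\pi w\pi\|_2^2\le d^{o(1)}\sqrt\eta .$$

The number $d(\pi W\pi)_{ij}$ is a combination of four values of $u$, at $z_1=y_i\pm\mathrm i\eta$ and $z_2=y_j\pm\mathrm i\eta$. The densities of $\mu$ and $K\,d\mu\,d\mu$ are Hölder continuous with exponent $1/2$. Proposition 5 therefore gives, with overwhelming probability,
$$d(\pi w\pi)_{ij}=\varrho_i\varrho_jK(y_i,y_j)+O(\sqrt\eta).$$
So the pairs with $\varrho_i,\varrho_j\ge\eta^{1/10}$ contribute at most $d^{o(1)}\eta^{1/10}$ to the sum in the statement.

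An interval of length $\eta$ containing $y_i$ holds at most $2d\eta\varrho_i$ eigenvalues. Hence at most $Cd\eta^{1/10}$ indices have $\varrho_i<\eta^{1/10}$. Since $w_{ij}\prec1/d$, the remaining pairs also contribute at most $d^{o(1)}\eta^{1/10}$. ∎

## 4 The joint distribution of eigenvalues

In this section, we turn (6) into an approximate integration by parts formula for a tilted Jacobi ensemble. We then deduce the comparison of densities.

### 4.1 Asymptotics

Let $M=\lfloor\log d\rfloor$, and put
$$\langle f,A\rangle_d=\frac1d\sum_if(y_i)A_i,\qquad \nabla_l=\sum_i(\gamma e_l)(y_i)\partial_i,\qquad H_J=\frac12\sum_{j=2}^J\beta_jZ_j^2 .$$
Call a spectral field *admissible* if $\sqrt d\|A\|_2+\|\nabla A\|_2$ is at most $C$ on $\Omega$ and at most $(C+\|Y\|)^{C\log d}$ on $\mathbb V$. By Lemma 1, the latter bound has polynomial moments. Thus the complement of $\Omega$ is negligible in what follows.

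For the same reason, we may replace $V$ in the definition of $\mathcal D$ by a smooth function $\tilde V$ that equals $V$ on $\mathcal I$. We choose $\tilde V$ with $\tilde V''\ge c$, and with $\tilde V'''$ compactly supported and bounded by $C$.

**Lemma 7.** *For admissible $A$,*
$$\mathbb E\Big[\mathcal D(\gamma A)-\sum_{l=1}^Mq^{l-1}\nabla_l\langle\gamma e_l,A\rangle_d\Big]=O(d^{-c}).$$

*Proof.* By Proposition 6, we may replace $W_{ij}$ in (6) by $K(y_i,y_j)/d$. Truncating $K$ at $l=M$ costs $O(3^{-M}\Lambda^{2M})$. What remains is $\sum_lq^{l-1}\langle\gamma e_l,\nabla_lA\rangle_d$. Moving $\nabla_l$ outside the bracket costs $O(1/d)$, because $\sum|A_i|\le C$.

For the term containing $\Theta$, use the notation (13) and write
$$\frac1{y_i-y_j}=\frac{y_i-y_j}{(y_i-y_j)^2+\eta^2}+\frac{d\eta\,\pi_{ij}}{y_i-y_j}.$$
By Lemma 4 and Proposition 5, the first part contributes
$$\frac2r\sum_{\alpha,i}A_iT_\alpha^{ii}\operatorname{Tr}\big(T_\alpha^*\operatorname{Re}G(y_i+\mathrm i\eta)\big)\prec d^{-1/2}\eta^{-2}.$$
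The second part is $\prec\sqrt\eta\,\|\nabla A\|_2$, since $\Theta_{ij}\prec1/d$ and $\sum(d\eta\pi_{ij})^2\le Cd^2\eta$. ∎

**Proposition 8.** *Under $\mathbb P$, the variables $Z_j/\sqrt{v_j}$, $j\ge2$, converge jointly to independent standard Gaussians. For every admissible $F$ with $\operatorname{Tr}F\equiv0$,*
$$\mathbb E\big[\mathcal DF-\operatorname{Tr}(F\nabla H_M)\big]=O(d^{-c}). \tag{14}$$

*Proof.* For $j,l\le M$, Lemma 4 gives $\|Z_j\|_{L^2}\le C\Lambda^j$. It also gives $O_{lj}-\delta_{lj}\prec\Lambda^{l+j}/d$, where $O_{lj}=\langle\gamma e_l,e_j\rangle_d$. Furthermore,
$$\nabla Z_j=\sqrt j\,e_j(Y),\qquad d^{-1}\mathcal D(\gamma e_j)+\sqrt j\,Z_j\prec\Lambda^j/d. \tag{15}$$

To prove the second relation, expand $\mathcal D(\gamma e_j)$ in the signed measure $\sum\delta_{y_i}-d\,\mu$. On $[-2,2]$ we have $V'=2\operatorname{Re}g_0$. So the constant term vanishes, and the linear term is $d\,N(f)$, where $f$ is the polynomial that equals $-2\operatorname{Re}\zeta^j=-\phi_j$ on $[-2,2]$. The quadratic term is $\prec\Lambda^j$ by Cauchy's formula and Lemma 4.

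Apply Lemma 7 to $A=\varphi(Z_2,\dots,Z_J)e_j/d$, with $\varphi\in C_c^\infty$ and $2\le j\le J$. Since $d^{-1}\nabla_lZ_p=\sqrt p\,O_{lp}$, we obtain $\mathbb E[v_j\partial_j\varphi-Z_j\varphi]\to0$. This identifies every subsequential limit as the stated Gaussian law.

For (14), put $F_{[j]}=\langle e_j,F\rangle_d$, so that $F_{[1]}=0$. Extend $1/\gamma$ smoothly outside $\mathcal I$, and take
$$A=F/\gamma+\sum_{j=2}^M\beta_jF_{[j]}e_j .$$
On $\Omega$ we have $|F_{[j]}|\le C\Lambda^j/d$ and $\|\nabla F_{[j]}\|_2\le C\Lambda^jd^{-1/2}$. As $|\beta_j|\le C3^{-j}$, the field $A$ is admissible. Now
$$\mathcal D(\gamma A)=\mathcal DF+\sum_j\beta_j\big(F_{[j]}\mathcal D(\gamma e_j)+\nabla_jF_{[j]}\big),\qquad \langle\gamma e_l,A\rangle_d=F_{[l]}+\sum_j\beta_jF_{[j]}O_{lj}.$$
Because $q^{j-1}(1+\beta_j)=\beta_j$, the terms $\nabla_jF_{[j]}$ cancel in Lemma 7, up to a total error $\prec1/d$. By (15), the sum $\sum\beta_jF_{[j]}\mathcal D(\gamma e_j)$ equals $-\operatorname{Tr}(F\nabla H_M)$ up to an error $\prec1/d$. ∎

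### 4.2 The likelihood ratio

Let $\tilde{\mathbb Q}$ be defined like $\mathbb Q$, with $\tilde V$ in place of $V$. It is the invariant law of the diffusion on $\mathbb V$ with generator $\mathcal Lf=\mathcal D(\nabla f/d)$, where derivatives are taken along $\mathbb V$.

**Lemma 9.** *If $\varphi\in C_c^\infty(\mathbb V)$, $|\varphi|\le1$ and $f_u=e^{u\mathcal L}\varphi$, then*
$$d^{-1/2}\|\nabla f_u\|_2\le Cu^{-1/2}e^{-cu},\qquad d^{-1}\|\nabla^2f_u\|_2\le Cu^{-1}e^{-cu}.$$

*Proof.* Let $\mathcal V=\operatorname{Tr}\tilde V(Y)$. The divided-difference formulas for its derivatives give $\nabla^2\mathcal V\ge c$ and $\|\nabla^3\mathcal V[A]\|_2\le C\sqrt d\|A\|_2$. Put $E_1=\|\nabla f_u\|_2^2/d$, $E_2=\|\nabla^2f_u\|_2^2/d^2$ and $\square=\partial_u-\mathcal L$. Differentiating the equation for $f_u$ gives
$$\square f_u^2=-2E_1,\qquad \square E_1\le-2E_2-cE_1,\qquad \square E_2\le C(E_1+E_2).$$

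For small $\varepsilon>0$, it follows that $\square(f_u^2+uE_1+\varepsilon u^2E_2)\le0$ when $u\le1$. It also follows that $\square(E_1+\varepsilon E_2)\le-c(E_1+\varepsilon E_2)$. These functions are bounded on finite time intervals, since the drift has bounded derivatives. The maximum principle gives the claim. ∎

**Theorem 10.** *Let $d_A\to\infty$, with $n$ and $d_B$ satisfying (1). Let $\ell=d\mathbb P/d\mathbb Q$ and*
$$L_J=\prod_{j=2}^J\frac1{\sqrt{1-q^{j-1}}}\exp\Big(-\frac{q^{j-1}Z_j^2}{2(1-q^{j-1})}\Big),\qquad q=-\frac1{d_B^2-1}.$$

1. *We have $\displaystyle\lim_{J\to\infty}\limsup_{d_A\to\infty}\mathbb E_{\mathbb Q}\big|\ell-\min(L_J,J)\big|=0$.*
2. *The laws $\mathbb P$ and $\mathbb Q$ are mutually contiguous.*
3. *Their total variation distance tends to zero if and only if $d_B\to\infty$. For fixed $d_B$ it tends to $\frac12\mathbb E|L-1|>0$, where $L$ is the infinite product above evaluated at independent standard Gaussians. This limit does not depend on $n$.*

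*Proof.* Fix $J$ and $R$. Let $\psi$ be a smooth cutoff that equals one on $[0,1]$ and vanishes beyond $2$. Set
$$\omega=e^{H_J}\psi(|Z|/R),\qquad Z=(Z_2,\dots,Z_J),\qquad c_J=\prod_{j=2}^Jv_j^{-1/2}\asymp1 .$$
The weight $e^{H_J}/c_J$ turns the limiting Gaussian law of $Z$ in Proposition 8 into the standard one. Hence $\mathbb E\omega\to c_J$ as $d\to\infty$ and then $R\to\infty$.

Let $F$ be a traceless spectral field on $\mathbb V$, extended to be constant in the scalar direction. Applying (14) to a multiple of $\omega F$ gives
$$|\mathbb E[\omega\mathcal DF]|\le\delta_d\sup\sqrt d\|F\|_2+C_{J,R}\,d^{-c}\sup\big(\sqrt d\|F\|_2+\|\nabla F\|_2\big), \tag{16}$$
where $\delta_d=d^{-1/2}\,\mathbb E\,\mathbf 1_\Omega\|\omega\nabla H_M-\nabla\omega\|_2$. By (15),
$$\delta_d\le C\sum_{J<j\le M}|\beta_j|\sqrt j\,\Lambda^j\,\mathbb E[\omega|Z_j|]+\frac{C_J}R\,\mathbb E\big[e^{H_J}|\psi'(|Z|/R)|\big].$$
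By Proposition 8, each of these expectations has upper limit at most $C$. The bound $\|Z_j\|_{L^2}\le C\Lambda^j$ permits dominated convergence in $j$. So $\limsup\delta_d\le C2^{-J}+C_J/R$.

Now let $\varphi$ be as in Lemma 9 and invariant under conjugation, and let $\chi$ be the cutoff from Proposition 6. Then
$$\mathbb E\big[\chi\omega(\varphi-\mathbb E_{\tilde{\mathbb Q}}\varphi)\big]=-\int_0^\infty\mathbb E[\chi\omega\,\mathcal DF_u]\,du,\qquad F_u=\nabla f_u/d .$$
For $u\ge d^{-4}$ we may drop $\chi$ at negligible cost. By (16) and Lemma 9, this part of the integral is at most $C\delta_d+C_{J,R}d^{-c}\log d$.

For $u\le d^{-4}$ we use the definition of $\Sigma$, which gives
$$\mathbb E[\chi\omega\operatorname{div}F_u]=-\mathbb E\big[\omega\operatorname{Tr}\Sigma F_u+\chi\operatorname{Tr}F_u\nabla\omega\big].$$
By (11), the integrand is then at most $d^{3/2}u^{-1/2}$ for large $d$, and its integral tends to zero. These bounds are uniform in $\varphi$. Therefore
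$$\limsup_{d\to\infty}\big\|\omega\mathbb P-(\mathbb E\omega)\tilde{\mathbb Q}\big\|_{\mathrm{TV}}\le C2^{-J}+C_J/R. \tag{17}$$

We next replace $\tilde{\mathbb Q}$ by $\mathbb Q$. By (17) and Lemma 4, $\tilde{\mathbb Q}(\|Y\|\le2+\varepsilon_0/2)\to1$. The two measures are proportional on $\Omega$, so $p(u)=\mathbb Q(\|Y\|\le u)$ satisfies $p(2+\varepsilon_0)/p(2+\varepsilon_0/2)\to1$. The measure $\mathbb Q$ is log-concave, and hence so is $p$. It follows that $p(u)/p(2+\varepsilon_0)\to1$ for each fixed $u>2+\varepsilon_0$.

Latała's inequality [20] states that, for a log-concave measure and a norm, $p(\lambda u)\le C_{p_0}\lambda p(u)$ whenever $\lambda\le1$ and $p(u)\le p_0<1$. Taking $u$ large forces $\mathbb Q(\Omega)\to1$. Thus $\|\mathbb Q-\tilde{\mathbb Q}\|_{\mathrm{TV}}\to0$, and (17) holds for $\mathbb Q$.

Let $R\to\infty$ and then $J\to\infty$ in (17). We first see that, under $\mathbb Q$, the $Z_j$ converge to independent standard Gaussians. Since $\omega=c_J/L_J$ when $|Z|\le R$, we also get
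$$\lim_{J\to\infty}\limsup_{d\to\infty}\mathbb Q\big(|\ell/L_J-1|>\varepsilon\big)=0\qquad\text{for every }\varepsilon>0. \tag{18}$$
The bounds here do not depend on the chosen subsequence.

At independent standard Gaussians, $L_J$ is a martingale of mean one, and
$$\mathbb EL_J^2=\prod_{j=1}^{J-1}(1-q^{2j})^{-1/2}\le C .$$
Its limit $L$ has mean one, and it is positive because $\sum|\beta_j|<\infty$. By (18), $\ell$ converges in law under $\mathbb Q$ to $L$, taken at the limiting value of $q$. Le Cam's first lemma gives part 2.

As $\ell$ and $L$ both have mean one, $\ell$ is uniformly integrable. This gives part 3, since $L\equiv1$ exactly when the limit of $q$ is zero. Finally, with $L'=\min(L_J,J)$,
$$\mathbb E_{\mathbb Q}|\ell-L'|=2\,\mathbb E_{\mathbb Q}(\ell-L')_++\mathbb E_{\mathbb Q}L'-1,\qquad \limsup_{d\to\infty}\mathbb E_{\mathbb Q}L'\le1 .$$
Part 1 follows from (18) and uniform integrability. ∎

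**Remark.** The formula for $\mathbb EL_J^2$ shows that the limiting distance in part 3 is $O(d_B^{-2})$. For $d_B=2$ it is already less than $0.14$.

### 4.3 Local statistics

**Corollary 11.** *Assume (1), and let $d_A\to\infty$. For fixed $E\in(-2,2)$, the points $d\,\frac{d\mu}{dy}(E)\,(y_i-E)$ converge in law to the sine process of intensity one. Each of*
$$(d/\gamma(2))^{2/3}(y_{\max}-2),\qquad (d/\gamma(-2))^{2/3}(-2-y_{\min})$$
*converges to the GUE Tracy–Widom law.*

*Proof.* Let $\hat{\mathbb Q}$ be the unitary ensemble on $\mathcal I$ with potential $V$ and no trace constraint. Let $\Xi$ be one of the local statistics above. By [21, Theorems 1.3, 1.8 and 1.9], the sine and Airy limits hold uniformly over an analytic neighbourhood of a uniformly convex potential on a compact interval with soft edges.

As in [22], we apply this to $V-f/d$, with $f$ real analytic near $\mathcal I$. The equilibrium data move by $O(1/d)$, so tilting $\hat{\mathbb Q}$ by $e^{N(f)}$ does not change the limit of $\Xi$. Also, $\mathbb E_{\hat{\mathbb Q}}e^{N(f)}$ converges to a centred Gaussian Laplace transform [23]. Hence, under $\hat{\mathbb Q}$, the statistic $\Xi$ is asymptotically independent of any finite family of analytic linear statistics.

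Let $\sigma$ be uniform on $[0,1]$ and independent of $Y$. Put $Y'=Y+\sigma/d$, and denote its centred linear statistics by $N'$. Then $\sigma=N'(y)$. If $Y\sim\mathbb Q$ and both spectra lie in $\mathcal I$, the density of $Y'$ with respect to $\hat{\mathbb Q}$ is proportional to
$$\mathbf 1_{[0,1]}(\sigma)\exp\Big(\sigma N'(V')-\frac{\sigma^2}2\int V''d\mu+O\Big(\frac{1+|N'(V'')|}d\Big)\Big).$$
Here we used $\int V'd\mu=0$. Similarly, $N(f)=N'(f)-\sigma\int f'd\mu+O((1+|N'(f')|)/d)$.

Under $\mathbb P$, all these linear statistics are tight by Lemma 4, so we may cut them off. By Theorem 10, the law of $Y'$ under $\mathbb P$ is then asymptotically arbitrarily close, in total variation, to a tilt of $\hat{\mathbb Q}$. The tilt is a bounded function of finitely many linear statistics. It is continuous except at $\sigma\in\{0,1\}$, and its limiting mean is positive.

Therefore $\Xi(Y')$ has the stated limit and is asymptotically independent of $\sigma$. The shift $\sigma/d$ is negligible at the edges, and the sine process is translation invariant. ∎

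### 4.4 The entropy

**Corollary 12.** *Assume (1), and let $d_A\to\infty$. The entropy $S(\rho)=-\operatorname{Tr}\rho\log\rho$ satisfies*
$$\mathbb ES(\rho)=\log d_A-\frac{m-n}n\Big[1+(d_B^2-1)\log\big(1-d_B^{-2}\big)\Big]+O\Big(\frac{a^2}{d_A^2}\Big),\qquad a^2=\frac{m-n}{n(d_B^2-1)}.$$
*Moreover, $d_A(S(\rho)-\mathbb ES(\rho))/\varsigma$ converges to a standard Gaussian, where*
$$\varsigma^2=\big(1-d_B^{-2}\big)^2\sum_{j\ge2}\big(1-q^{j-1}\big)\frac{a^{2j}}j\Big(\frac1{j-1}-\frac{a^2}{j+1}\Big)^2 .$$

*Proof.* By symmetry, Lemma 4 and the central limit theorem in Proposition 8 also hold for $t>1/2$. We have $S(\rho)=\log d-\tau(f(Y))$, where
$$f=\frac xt\log\frac xt-\frac xt+1,\qquad \frac xt-1=\Big(1-\frac1r\Big)a(y-\bar y).$$
Thus $0\le f\le a^2(y-\bar y)^2$, and $f/a^2$ is bounded and analytic near $[-2,2]$. Lemma 4 gives $\mathbb ES(\rho)=\log d-\int f\,d\mu+O(a^2/d^2)$.

For $y=2\cos\theta$, we have $x/t=(1-1/r)|1+ae^{\mathrm i\theta}|^2$. Consequently,
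$$\log\frac xt=\log\Big(1-\frac1r\Big)-\sum_{j\ge1}\frac{(-a)^j}j\phi_j,\qquad \frac xt\,\mu(dy)=\frac2\pi\sum_{j\ge1}b^{j-1}\sin j\theta\,\sin\theta\,d\theta .$$
Termwise integration gives $\int f\,d\mu=a/b+b^{-2}\log(1-1/r)$, which is the stated mean.

For $j\ge2$, the coefficient of $\phi_j$ in $f$ is
$$f_j=\Big(1-\frac1r\Big)\frac{(-a)^j}j\Big(\frac1{j-1}-\frac{a^2}{j+1}\Big).$$
The terms $j=0,1$ do not fluctuate, since the trace is fixed. Proposition 8 applies to each partial sum of $f/a^2$, and Lemma 4 bounds the remainder uniformly. The resulting variance is $\sum_{j\ge2}jv_jf_j^2=\varsigma^2$. ∎

For fixed $n$ and $d_A/d_B\to c<n$, the mean reduces to $\log d_A-c/(2n)+o(1)$, in agreement with [1].
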